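# Optimal Dynamic Regret from Average-Case Pretraining: The Rate $J^{2/5}T^{3/5}$ and Two Moment Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretrained transformers can learn new reinforcement learning tasks in context. Pretraining controls their regret on average over a task distribution, whereas the theory of optimal dynamic regret starts from guarantees that hold for every task. We determine, up to logarithmic factors, what an average-case guarantee is worth in a non-stationary environment. If the mean regret on stationary tasks is $O(\sqrt n)$, the optimal dynamic regret over $T$ rounds with $J$ tasks is $J^{2/5}T^{3/5}$, polynomially above the classical $\sqrt{JT}$. A wrapper that only edits the context of the frozen transformer attains this rate. No algorithm does better in general, even one pretrained on the exact non-stationary test distribution. We also find the optimal rate when pretraining controls the $p$-th moment of the regret across tasks. The rate $\sqrt{JT}$ is attainable exactly when $p\ge4/3$, and adapting to an unknown $J$ is free exactly when $p\ge2$. Under gradual drift, the optimal rate has a transition at the same value $p=4/3$.

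## 1 Introduction

A transformer trained on interaction histories can act as a reinforcement learning (RL) algorithm, improving its policy from its context while its weights stay fixed (Laskin et al., 2023; Lee et al., 2023; Lin et al., 2024). Its advantage over a hand-designed algorithm comes from the task distribution. It can learn which actions are worth trying, so its average regret can be far below any worst-case bound.

Deployed agents also face tasks that change. The MASTER reduction of Wei and Luo (2021) gives dynamic regret $\tilde O(\min\{\sqrt{JT},\Delta^{1/3}T^{2/3}+\sqrt T\})$, where $J$ and $\Delta$ measure the number and total size of the changes. Chen, Ito and Imaizumi (2025) carry this rate to transformers by emulating MASTER. Both works assume that the learner performs well on every task, reports optimistic value estimates, and tolerates small drift.

Pretraining does not by itself supply these properties. Maximizing reward over a task distribution (Duan et al., 2016), or imitating posterior sampling (Lee et al., 2023), controls the mean regret on stationary tasks. Rare tasks may be learned slowly, and nothing is promised for a context that mixes two tasks. This leaves a basic question: *what dynamic regret follows from the guarantee that pretraining actually gives?*

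**Our study.** We treat the transformer as a frozen black box and assume only a moment bound on its stationary regret. An agent that is told the change times can clear its context at each change and obtain $\sqrt{JT}$. In worst-case theory, hiding the change times costs only logarithmic factors. We show that under a mean guarantee it costs a polynomial factor, and we find that factor.

We make four contributions.

1. *The optimal rate.* We prove matching upper and lower bounds for every moment $p\ge1$, under both abrupt changes and drift (Table 1).
2. *The threshold for adaptation.* One algorithm can be optimal for all $J$ at once if and only if $p\ge2$.
3. *The role of bursts.* When changes arrive at a constant hazard rate, a mean guarantee already gives $\sqrt{JT}$. The exponent $3/5$ is caused by clustered changes.
4. *A reduction based on records.* Our wrapper uses lower bounds on achieved value in place of optimism. It estimates the number of changes by counting how often its best score is broken.

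| Guarantee on stationary tasks | Abrupt changes | Same rate for unknown $J$? | Drift |
|---|---|---|---|
| Every task, with optimism and drift tolerance (Wei and Luo, 2021; Chen et al., 2025) | $\sqrt{JT}$ | yes | $\Delta^{1/3}T^{2/3}$ |
| Mean regret, $p=1$ (ours) | $J^{2/5}T^{3/5}$ | no | $\Delta^{1/5}T^{4/5}$ |
| $4/3\le p<2$ (ours) | $\sqrt{JT}$ | no | $\Delta^{1/4}T^{3/4}$ |
| $2\le p\le\infty$ (ours) | $\sqrt{JT}$ | yes | $\Delta^{1/4}T^{3/4}$ |

*Table 1: Dynamic regret up to logarithmic factors. Every rate in the last three rows has a matching lower bound. In those rows drift is measured in total variation.*

### 1.1 Related Works

**In-context reinforcement learning.** Lin et al. (2024) analyze supervised pretraining on stationary tasks, and Chen et al. (2025) extend the analysis to non-stationary ones. The latter ask how the non-stationarity of the training data affects performance. In the minimax sense studied here, our answer is that stationary data suffice and no other data improve the rate. Dudley et al. (2026) study in-context prediction under regime changes.

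**Worst-case non-stationary learning.** The classical rates go back to Garivier and Moulines (2011) and Besbes et al. (2014). Auer et al. (2019) and Wei and Luo (2021) remove the need to know the amount of change. We borrow their randomly scheduled runs at multiple scales. Wang (2025) builds the optimistic estimates needed by MASTER from a worst-case regret bound in bandit optimization. For adversarial bandits, adaptation is possible against an oblivious adversary (Zhang, 2026) and impossible against an adaptive one (Marinov and Zimmert, 2021). All these upper bounds rest on guarantees that are uniform over tasks.

**Bayesian non-stationary learning.** Min and Russo (2023) bound regret through the information ratio of Russo and Van Roy (2016) and an entropy rate. Liu et al. (2023) and Song et al. (2026) design sampling rules for a known non-stationary prior. To our knowledge, no earlier work determines what a stationary Bayesian regret bound alone implies.

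### 1.2 Notation

Let $L=\lceil\log_2(2T)\rceil$ and $\lambda=2\sqrt L$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We use the maximal Azuma–Hoeffding inequality in the following form. If $r_i\in[0,1]$ has conditional mean $\bar r_i$ given the past, then
$$\mathbb P\Big(\max_{i\le n}\Big|\sum_{i'\le i}(r_{i'}-\bar r_{i'})\Big|>\lambda\sqrt n\Big)\le2(2T)^{-11}.\tag{1}$$

## 2 Problem Setup

### 2.1 Learning Setup

A *task* $M$ specifies the law of a state $s$ and, for each state and action $a$, the law of a reward $r\in[0,1]$ and an observation $o$. This covers bandits and contextual bandits. It also covers episodic RL, where a round is an episode and an action is a policy for that episode. Let $v(M)$ be the optimal expected reward in one round.

Fix a distribution $\Pi$ over tasks. An *environment* is a random sequence $M_1,\dots,M_T$ drawn before play. Round $t$ is generated by $M_t$ with fresh randomness. The dynamic regret is
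$$\mathfrak R(T)=\mathbb E\sum_{t=1}^T\big(v(M_t)-r_t\big).$$

**Definition 1 (Abrupt changes).** An environment is *$J$-switching* if there is a random partition of $\{1,\dots,T\}$ into intervals $I_1,\dots,I_{\hat J}$, called pieces, such that:

- $\mathbb E\hat J\le J$;
- the task is constant on each piece $I_j$, where we denote it by $M^j$;
- given the partition, each $M^j$ has law $\Pi$.

The tasks of different pieces may be dependent.

**Definition 2 (Drift).** Let $d(M,M')$ be the supremum over policies of the total variation distance between the laws of $(s,a,r,o)$ under $M$ and $M'$. An environment is *$\Delta$-drifting* if each $M_t$ has law $\Pi$ and $\mathbb E\sum_{t<T}d(M_t,M_{t+1})\le\Delta$.

### 2.2 Algorithm induced by a frozen transformer

A context $D$ is a list of tuples $(s,a,r,o)$. A transformer with fixed weights induces an action distribution $\mathsf{alg}(\cdot\mid D,s)$. We use no other property of the architecture, and we call any such map a *model*. Let $\mu_M(D)\le v(M)$ be the expected reward on $M$ of the policy $s\mapsto\mathsf{alg}(\cdot\mid D,s)$.

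A *run* starts from the empty context $D_0$ and appends each of its rounds, producing $D_1,D_2,\dots$. The stationary regret of the model on $M$ is
$$\rho_M(n)=\mathbb E\sum_{i=1}^n\big(v(M)-\mu_M(D_{i-1})\big).$$

A *wrapper* chooses which context to show the model in each round and plays the resulting action. Our wrappers base this choice only on past rewards and their own randomness. They do not know $\Pi$.

## 3 Main Result

### 3.1 Preparation

Write $\|\cdot\|_p$ for the $L^p$ norm over $M\sim\Pi$.

**Assumption 1 (Pretraining guarantee).** For some $p\in[1,\infty]$ and $C\ge1$, we have $\|\rho_M(n)\|_p\le C\sqrt n$ for all $n\le T$.

The case $p=1$ is a Bayesian regret bound, and $p=\infty$ is a worst-case bound. Set
$$q=\min\{p,4/3\},\qquad\kappa=\frac{2q}{4+q}.$$
Thus $\kappa=2/5$ for $p=1$, and $\kappa=1/2$ exactly when $p\ge4/3$.

In the lower bounds, "every algorithm" includes algorithms that know the law of the environment and ignore the model. In particular, it includes transformers of any size trained on any data.

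### 3.2 Regret Bound

**Theorem 1 (Abrupt changes).** *Let $2\le J\le T/C^2$.*

*(a) There is a wrapper, depending only on $T,J,C,p$, such that under Assumption 1, in every $J$-switching environment,*
$$\mathfrak R(T)\lesssim L^4\,T\Big(\frac{C^2J}{T}\Big)^{\kappa}.$$

*(b) There are a distribution $\Pi$, a model satisfying Assumption 1, and a $J$-switching environment with independent tasks in which every algorithm has $\mathfrak R(T)\gtrsim T(C^2J/T)^\kappa$.*

For a mean guarantee the optimal rate is therefore $C^{4/5}J^{2/5}T^{3/5}$. A pretraining objective that controls the $4/3$-th moment restores $C\sqrt{JT}$. Doing without knowledge of $J$ requires more.

**Theorem 2 (Unknown number of changes).**

*(a) There is a wrapper, depending only on $T$ and $C$, such that under Assumption 1 with $p\ge2$, we have $\mathfrak R(T)\lesssim L^4C\sqrt{JT}$ for every $J$ and every $J$-switching environment.*

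*(b) For each $p\in[1,2)$ there is $\gamma>0$ with the following property. For all large $T$ there are $\Pi$ and a model satisfying Assumption 1 with $C=1$ such that every algorithm has $\mathfrak R(T)\ge T^\gamma\cdot T(J/T)^\kappa$ for some $J\in[2,T]$ and some $J$-switching environment.*

**Theorem 3 (Drift).** *Let $1\le\Delta\le T/C^4$ and $R=T(C^4\Delta/T)^{\kappa/2}$.*

*(a) There is a wrapper, depending only on $T$ and $\Delta$, such that under Assumption 1, we have $\mathfrak R(T)\lesssim L^2R$ in every $\Delta$-drifting environment.*

*(b) There are $\Pi$, a model satisfying Assumption 1, and a $\Delta$-drifting environment in which every algorithm has $\mathfrak R(T)\gtrsim R/\sqrt L$.*

Part (b) includes $p=\infty$. So the classical rate $\Delta^{1/3}T^{2/3}$ does not follow even from a worst-case stationary guarantee. It needs an additional hypothesis such as MASTER's drift tolerance.

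The next theorem shows that the loss in Theorem 1 requires clustered changes.

**Theorem 4 (Changes without bursts).** *Let Assumption 1 hold with $p=1$. For each integer $k$ there is a wrapper with $\mathfrak R(T)\lesssim k^2L^5C\sqrt T$ in every switching environment with $\hat J\le k$ surely. Consequently, if each round starts a new piece independently with known probability $\nu\ge1/T$, some wrapper has $\mathfrak R(T)\lesssim L^7C\sqrt\nu\,T$.*

Finally, we connect Assumption 1 to supervised pretraining. Let $\{\mathsf{alg}_\theta\}_{\theta\in\Theta}$ be a finite class of transformers that contains an expert. Draw $N$ tasks independently from $\Pi$ and run the expert for $T$ rounds on each. Let $\hat\theta$ maximize the likelihood of the expert's actions.

**Corollary 5.** *Suppose the expert satisfies Assumption 1 with $p\in[1,2]$ and constant $C$, and $N\ge T^{p/2}\log(|\Theta|/\zeta)$. With probability at least $1-\zeta$, the model $\mathsf{alg}_{\hat\theta}$ satisfies Assumption 1 with the same $p$ and constant $2C+4$.*

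For an expert with a worst-case bound, $T^{2/3}\log(|\Theta|/\zeta)$ stationary trajectories thus give regret $\tilde O(C\sqrt{JT})$ when $J$ is known. When $J$ is unknown, $T\log(|\Theta|/\zeta)$ trajectories suffice.

## 4 Proof Outline

This section defines the main wrapper and explains the exponent. The complete proofs are in Appendices B–D.

### 4.1 Operation for Non-Stationary Environments

**Probes.** A *type* is a pair $(m,b)$ of powers of two with $1\le b\le m\le T$. There are $G\le L^2$ types. A *probe* of type $(m,b)$ is a run of length $m$, and $b$ is its *tolerance*. If $S_i$ is the sum of its first $i$ rewards, its *score* is
$$Z=\min\Big\{\frac{S_m}{m}-\frac{\lambda}{\sqrt m},\ \min_{1\le i\le m}\frac{S_i+b}{i}\Big\}.\tag{2}$$

To *replay* a finished probe, we draw $i$ uniformly from $\{1,\dots,m\}$ and act with its context $D_{i-1}$, appending nothing. This is the online-to-batch conversion (Cesa-Bianchi et al., 2004).

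On a stationary task, the first term of (2) is a lower confidence bound on the value of the replay. The second term lets us abandon a costly probe as soon as it can no longer set a record. Trying all cutoffs at different frequencies is in the spirit of Luby et al. (1993).

**Schedule.** We group the rounds into *frames* of $G+1$ rounds, and play arbitrarily in the at most $G$ leftover rounds. A *window* of length $m$ is a set of frames $\{im+1,\dots,(i+1)m\}$ within the horizon. The wrapper stores a *record* $V$ and a probe called the *champion*. Initially $V=0$, and replaying the champion means using the empty context. Let $V_u$ be the record at the start of frame $u$.

**Algorithm RECORD.** In frame $u$:

1. *Launch.* For each type $(m,b)$ such that a window of length $m$ starts at $u$, start a probe with probability $\pi_u(m,b)$.
2. *Play.* Replay the champion in the first round and call the reward $y_u$. Give one further round to each type. In that round, advance the type's probe if one is running, and otherwise replay the champion.
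3. *Promote.* For each probe that has just finished, if $Z>V$, set $V=Z$ and make that probe the champion.
4. *Abort.* Stop every unfinished probe that has taken $i$ steps and has $(S_i+b)/i\le V$.
5. *Reset.* If $\sum_{u'=u_0}^u(V_{u'}-y_{u'})>\lambda\sqrt{u-u_0+1}$ for some frame $u_0$ after the last reset, discard all probes and return to the initial state.

The stretches of frames between resets are *epochs*. For Theorem 1 we take
$$\pi_u(m,b)=\min\Big\{1,\ \frac{\omega\sqrt m}{C},\ \frac{\omega T}{Jb}\Big\},\qquad\omega=\Big(\frac{C^2J}{T}\Big)^\kappa.\tag{3}$$
For Theorem 2, let $n_u$ be one plus the number of promotions and resets before frame $u$, and take
$$\pi_u(m,b)=\min\Big\{1,\ \sqrt{\frac{m\,n_u}{T}},\ \frac{C\sqrt m}{b}\Big\}.\tag{4}$$

Within a piece, the scores of one type are i.i.d. They therefore set only $O(L)$ records, however hard the task is. This keeps $n_u$ below $\tilde O(\hat J)$ without any guarantee for individual tasks.

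### 4.2 Origin of the Exponent

Here is the intuition for $p=C=1$. Let $\ell=T/J$, and suppose probes of length $m$ start at rate $f$. Per change, there are three costs:

- Probes within a piece cost $f\ell\sqrt m$.
- Probes that cross a change have no guarantee and cost up to $fm^2$.
- Waiting for the first useful probe after a change costs $1/(f\sqrt m)$.

The last two sum to at least $m^{3/4}$. Never probing at length $m$ costs $\ell/\sqrt m$ instead. These quantities meet at $m=\ell^{4/5}$, where both equal $\ell^{3/5}$.

The lower bound forces this dilemma on every algorithm. Common tasks emit shares of a secret (Shamir, 1979), which reveal after about $m$ rounds that exploring is useless. Rare tasks emit noise and reward a search through $m$ arms. A burst of changes among common tasks then looks like a single rare task.

## 5 Conclusion

We have determined the dynamic regret that follows from a moment guarantee on stationary tasks. A mean guarantee gives $J^{2/5}T^{3/5}$. A $4/3$-th moment gives $\sqrt{JT}$, and a second moment gives $\sqrt{JT}$ without knowledge of $J$. None of these statements can be improved by a polynomial factor, and neither threshold can be lowered. The optimal rates are attained by a frozen transformer that has never seen a changing task. The results suggest penalizing the tail of the per-task regret during pretraining.

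## A Limitation and Discussion

**Meaning of optimality.** The rates are minimax over task distributions and models satisfying Assumption 1. The hard distributions have a number of actions that grows with $T$. They do not contradict bounds that scale with the number of actions, and a particular $\Pi$ may allow a better rate.

**Environment.** Given the task sequence, one round does not affect the next, so RL without episodes is not covered. Definition 1 also excludes change times that are correlated with the difficulty of the tasks.

**Tuning.** Theorems 1 and 2 need $C$, as MASTER needs the regret bound of its base learner. Theorem 3 needs $\Delta$. For $p<2$ we show that not knowing $J$ has a polynomial price, but we do not find its exact exponent. Logarithmic factors are not optimized.

## B Proofs of the Upper Bounds

### B.1 Runs on One Task

Fix a task $M$ and a power of two $m\le T$. For a run of length $m$ on $M$, put
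$$X=\sum_{i\le m}\big(v(M)-\mu_M(D_{i-1})\big),\qquad Y=\max_{i\le m}\big(i\,v(M)-S_i\big).$$
Then $X\ge0$ and $\mathbb EX=\rho_M(m)$. Call the run *good* if $Y\le8\rho_M(m)+\lambda\sqrt m$. By Markov's inequality and (1), a run is good with probability at least $3/4$.

Let $b_M(m)$ be the smaller of $m$ and the least power of two that is at least $8\rho_M(m)+\lambda\sqrt m$. Put $\varepsilon_M(m)=2b_M(m)/m$. We use three facts.

- **(F1)** $\varepsilon_M(1)=2$. Also $\varepsilon_M(m/2)\le2\varepsilon_M(m)$, because $\rho_M$ is non-decreasing.
- **(F2)** $b_M(m)\le m$, and $\|b_M(m)\|_p\lesssim\lambda C\sqrt m$ by Assumption 1.
- **(F3)** If $b=b_M(m)<m$, a good run has $S_m/m-\lambda/\sqrt m\ge v(M)-\varepsilon_M(m)$ and $(S_i+b)/i\ge v(M)$ for all $i$. Its score at tolerance $b$ is therefore at least $v(M)-\varepsilon_M(m)$.

### B.2 Intermediate Statements

In this subsection we fix the partition and the tasks, and expectations are over the play. The launch probabilities may be any functions of the past. A subscript $j$ refers to the task $M^j$.

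Let $F_j$ be the set of frames contained in $I_j$. Frames in some $F_j$ are *clean*. Fewer than $\hat J$ frames are not clean. A window, or a probe launched in it, is *inner* if the window lies in one $F_j$, and *crossing* otherwise. At most $\min\{\hat J,T/m\}$ windows of length $m$ are crossing.

For each piece and type, sample in advance a list of $T$ independent complete runs on that piece's task. The successive inner probes of that type in that piece follow the successive runs of the list. An inner probe thus has a score even if it is stopped early, and at its launch its run is independent of the past.

Two properties follow from the algorithm.

- **(P1)** The record is non-decreasing within an epoch. If the window of an inner probe passes without a reset, then $V\ge Z$ at its end. This also holds for an aborted probe, since then $Z\le(S_i+b)/i\le V$.
- **(P2)** The sum of $V_u-r$ over the steps played by any probe is at most $b+1$. Indeed, suppose its last step is step $i+1\ge2$, in frame $u$. It survived the preceding abort test, so $iV_u-S_i<b$, and the earlier records were at most $V_u$.

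Let $\mathcal E$ be the event that the following all hold.

- **(E1)** In every listed run, of length $m$ say, all partial sums of $r_i-\mu_j(D_{i-1})$ are at most $\lambda\sqrt m$ in absolute value.
- **(E2)** Over every interval of $n$ frames, $\sum_u y_u$ is within $\lambda\sqrt n$ of the sum of its conditional means.
- **(E3)** In every list, and from every starting index, the scores set at most $10L$ strict records.

For (E3), break ties with independent uniform variables, which can only add records. The record indicators of an i.i.d. sequence without ties are independent with means $1/i$ (Rényi, 1962). The number $A$ of records therefore satisfies $\mathbb E2^A\le T+1$, so $\mathbb P(A\ge10L)\le(2T)^{-9}$. There are at most $L^2T^2\le4T^4$ listed runs. A union bound, with (1) for (E1) and (E2), gives $\mathbb P(\mathcal E^c)\le T^{-4}$.

Let $e_j$ be the number of epochs that meet $F_j$.

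**Lemma 6.** *On $\mathcal E$ there are at most $\hat J$ epochs, and $e_j\le2$ for all $j$. Hence $\mathbb Ee_j\le3$.*

*Proof.* Consider an epoch contained in one $F_j$. Any probe promoted in it is inner. By (E1) and (2), the champion's replay has value at least $V_u$ in every frame of the epoch. By (E2), the reset test does not fire. So every epoch that ends with a reset meets two pieces, which gives both bounds. Off $\mathcal E$ we use $e_j\le T$. ∎

For $u\in F_j$ put $\gamma_u=(v_j-V_u)_+$. Let $\Gamma$ be the sum of $\gamma_u$ over clean frames. Let $K_{\rm in}$ be the sum of $\rho_j(m)$ over launched inner probes, and let $K_{\rm cr}$ be the sum of the tolerances of launched crossing probes.

**Lemma 7.** *The expected regret is $\lesssim L^2\lambda\sqrt{\hat JT}+\mathbb EK_{\rm in}+\mathbb EK_{\rm cr}+L^2\,\mathbb E\Gamma$.*

*Proof.* Leftover rounds and frames that are not clean cost at most $(G+1)\hat J$. Note that $\hat J\le\sqrt{\hat JT}$.

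In a clean frame, all replays of the champion have the same non-negative expected regret. Their total cost is therefore at most
$$(G+1)\,\mathbb E\sum_j\sum_{u\in F_j}(v_j-y_u)\le(G+1)\,\mathbb E\Big[\Gamma+\sum_u(V_u-y_u)+\hat J\Big].$$
By the reset rule, an epoch of $n$ frames contributes at most $\lambda\sqrt n+1$ to the middle sum. By Lemma 6 and Cauchy–Schwarz, that sum has expectation $\lesssim\lambda\sqrt{\hat JT}$.

Each step of an inner probe has non-negative conditional regret, so stopping early cannot raise its expected cost. Inner probes therefore cost at most $\mathbb EK_{\rm in}$.

For a step of a crossing probe in a clean frame, we have $v_j-r\le\gamma_u+(V_u-r)$. By (P2), the crossing probes of one type cost at most $\Gamma+\hat J+\sum(b+1)$ in clean frames, where the sum is over those probes. Summing over types completes the proof. ∎

Fix $j$ and $m$, and write $b_j=b_j(m)$. A *chance* is a window of length $m$ in $F_j$ whose first frame $u$ has $\gamma_u>\varepsilon_j(m)$. Let $c_{j,m}$ be the number of chances. A chance is a *hit* if a probe of type $(m,b_j)$ is launched in it and its run is good. Let $H_{j,m}$ be the set of first frames of hits.

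**Lemma 8.** *(a) For any launch probabilities,*
$$\mathbb E\Gamma\lesssim\sum_j\sum_m\min\Big\{\frac{|I_j|\,b_j}{m},\ b_j\big(1+\mathbb Ec_{j,m}\big)\Big\}.$$
*(b) If the launch probabilities are positive, then $\mathbb Ec_{j,m}\le2\,\mathbb E\sum_{u\in H_{j,m}}1/\pi_u(m,b_j)$. Moreover $|H_{j,m}|\le e_j$, and the window of every hit contains a promotion or a reset.*

*Proof.* (a) Let $\bar m>T/2$ be the largest length, and let $u\in F_j$. Suppose $\gamma_u>\varepsilon_j(m)$ for some $m$, and take the least such $m$. By (F1), $m\ge2$ and $\gamma_u\le\varepsilon_j(m/2)\le2\varepsilon_j(m)$. Hence
$$\gamma_u\le\varepsilon_j(\bar m)+\sum_m2\varepsilon_j(m)\,\mathbf 1\{\gamma_u>\varepsilon_j(m)\}.$$

Within the part of one epoch that lies in $F_j$, the frames with $\gamma_u>\varepsilon_j(m)$ form an interval, by (P1). Apart from at most $m$ frames at each end, this interval is covered by chances. So $F_j$ contains at most $\min\{|I_j|,\,m(c_{j,m}+2e_j)\}$ such frames.

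Multiply this count by $2\varepsilon_j(m)=4b_j/m$ and use $\mathbb Ee_j\le3$. The remaining term $|I_j|\varepsilon_j(\bar m)$ is absorbed by the summand $m=\bar m$, because $|I_j|<2\bar m$.

(b) Given the past, a chance is a hit with probability at least $\frac34\pi_u(m,b_j)$. This gives the first claim.

A chance forces $\varepsilon_j(m)<1$, so (F3) applies, and a hit has $Z\ge v_j-\varepsilon_j(m)>V_u$. By (P1), either a reset occurs in its window or the record rises to at least $Z$. In both cases there is no later chance in the same epoch. ∎

### B.3 Proof of Theorem 1(a)

Use (3), and put $\ell=T/J$. Since $\kappa\le1/2$ and $C^2\le\ell$, we have $\omega^2\ge C^2/\ell$, that is, $C\sqrt{JT}\le\omega T$.

We bound the terms of Lemma 7, averaging first over the tasks and then over the partition. For $a\in[0,1]$, concavity gives
$$\mathbb E\sum_j|I_j|^{1-a}\le J^aT^{1-a}=T\ell^{-a}.\tag{5}$$

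One type contributes to $\mathbb EK_{\rm in}$ at most
$$\mathbb E\sum_j\frac{|I_j|}{m}\cdot\frac{\omega\sqrt m}{C}\,\rho_j(m)\le\omega T.$$
It contributes at most $\mathbb E\hat J\cdot\omega\ell\le\omega T$ to $\mathbb EK_{\rm cr}$.

The launch probabilities are deterministic, so Lemma 8(b) gives $\mathbb Ec_{j,m}\le6/\pi(m,b_j)$ for fixed tasks. Up to a constant, the summand in Lemma 8(a) is then at most
$$\min\Big\{\frac{|I_j|b_j}{m},b_j\Big\}+\frac{Cb_j}{\omega\sqrt m}+\min\Big\{\frac{|I_j|b_j}{m},\frac{b_j^2}{\omega\ell}\Big\}.$$
We fix $m$ and sum each of the three terms over $j$.

The first term is at most $b_j\sqrt{|I_j|/m}$. By (F2) and (5), its sum has expectation $\lesssim\lambda C\sqrt{JT}\le\lambda\omega T$.

The sum of the second term has expectation $\lesssim\lambda C^2J/\omega\le\lambda\omega T$.

For the third term use $\min\{x,y\}\le x^{1-a}y^a$ with $a=q/4$. Because $q\le4/3$, we have $1+a\ge q$, and so $b_j^{1+a}\le b_j^qm^{1+a-q}$. The term is therefore at most
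$$|I_j|^{1-a}(\omega\ell)^{-a}\,\frac{b_j^{1+a}}{m^{1-a}}\le|I_j|^{1-a}(\omega\ell)^{-a}\Big(\frac{b_j}{\sqrt m}\Big)^q.$$
By (F2) and (5), its sum has expectation
$$\lesssim\lambda^qT\Big(\frac{C^4}{\omega\ell^2}\Big)^{q/4}=\lambda^q\omega T,$$
where we used $C^4/\ell^2=\omega^{(4+q)/q}$.

Summing over the at most $L$ lengths gives $\mathbb E\Gamma\lesssim L\lambda^{4/3}\omega T$. Lemma 7 now yields $\mathfrak R(T)\lesssim L^4\omega T$. ∎

### B.4 Proof of Theorem 2(a)

Use (4). By Jensen's inequality, it suffices to prove the bound $L^4C\sqrt{\hat JT}$ for a fixed partition.

*The counter.* Work on $\mathcal E$. There are at most $\hat J$ resets, and at most $G\hat J$ promotions of crossing probes. By (P1), a promoted inner probe beats all earlier inner probes of its type in the same piece and epoch. By (E3) and Lemma 6, there are at most $20LG\hat J$ such promotions. Hence $n_u\lesssim L^3\hat J$ on $\mathcal E$. For every choice of tasks it follows that
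$$\mathbb E\pi_u(m,b)\lesssim\sqrt{mL^3\hat J/T}.$$

*Probes.* One type contributes to $\mathbb EK_{\rm in}$ at most a constant times
$$\sum_j\frac{|I_j|}{m}\sqrt{\frac{mL^3\hat J}{T}}\;\mathbb E\rho_j(m)\le C\sqrt{L^3\hat JT}.$$
It contributes at most $C\sqrt m\,\min\{\hat J,T/m\}\le C\sqrt{\hat JT}$ to $\mathbb EK_{\rm cr}$.

*The gap.* Fix the tasks. By Lemma 8(b) and (4), the summand in Lemma 8(a) is at most a constant times
$$\min\Big\{\frac{|I_j|b_j}{m},b_j\Big\}+\min\Big\{\frac{|I_j|b_j}{m},\frac{b_j^2}{C\sqrt m}\Big\}+\mathbb E\sum_{u\in H_{j,m}}\frac{b_j}{\sqrt m}\sqrt{\frac{T}{n_u}}.$$
We fix $m$, sum over $j$, and average over the tasks.

As before, the first term gives $\lesssim\lambda C\sqrt{\hat JT}$.

The second term is at most the geometric mean $\sqrt{|I_j|/C}\,(b_j/\sqrt m)^{3/2}$. By (F2) it gives $\lesssim\lambda^{3/2}C\sqrt{\hat JT}$.

For the third term, list the hits of length $m$ from all pieces in time order. Their windows are disjoint, and each contains a promotion or a reset. So $n_u\ge i$ at the $i$-th hit. By Cauchy–Schwarz and $\sum_{i\le T}1/i\le L$,
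$$\sum_j\sum_{u\in H_{j,m}}\frac{b_j}{\sqrt m}\sqrt{\frac T{n_u}}\le\Big(LT\sum_je_j\frac{b_j^2}{m}\Big)^{1/2}.$$
By Jensen's inequality, Lemma 6, and (F2) with $p\ge2$, the expectation is $\lesssim\lambda C\sqrt{L\hat JT}$.

Summing over $m$ gives $\mathbb E\Gamma\lesssim L^2C\sqrt{\hat JT}$, and Lemma 7 completes the proof. ∎

### B.5 Proof of Theorem 3(a)

Put $\eta=\Delta/T$ and $w=\lceil\eta^{-3/4}\rceil$. Let $m_*$ be the largest power of two not exceeding $\eta^{-1/2}$. Note that $T\eta^{1/4}\le R$.

*The wrapper.* Start a block every $w$ rounds, with the first start uniform on $\{1,\dots,w\}$. Play arbitrarily before the first block. In each block, perform $L$ consecutive runs of each length $1,2,4,\dots,m_*$, in this order, stopping if the block ends. For the rest of the block, replay the run with the largest value of $S_m/m-\lambda/\sqrt m$.

Each round starts a block with probability $1/w$. The initial rounds and the runs therefore cost at most $w+(T/w)\,2Lm_*\lesssim LT\eta^{1/4}$. Here we used $\eta\ge1/T$.

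*One block.* Set $M_t=M_T$ for $t>T$, and let $\Delta(t,n)=\sum_{i=t}^{t+n-1}d(M_i,M_{i+1})$. Fix the environment and a block starting at $t$. Within the block, the optimal value and the value of any policy vary by at most $\Delta(t,w)$. By (1), except with probability $1/T$, the replay of every run has value at least $S_m/m-\lambda/\sqrt m-\Delta(t,w)$ throughout the block.

Let $A_{t,m}$ be the event $\{m\,\Delta(t,2Lm)>1/4\}$. The runs of length $m$ end within $2Lm$ rounds of $t$. If $A_{t,m}$ fails, a round-by-round coupling shows that each of them is within total variation $1/4$ of a run on $M_t$. Each then satisfies the inequality defining a good run on $M_t$ with probability at least $1/2$. The runs are independent, so all $L$ of them fail with probability at most $1/T$.

By (F3), whenever $A_{t,m}$ fails, the expected regret in each replay round is
$$\lesssim\varepsilon_{M_t}(m)+\Delta(t,w)+1/T.$$
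This bound is trivially true when $b_{M_t}(m)=m$, and in particular when $m=1$.

Apply the bound to the least $m<m_*$ for which $A_{t,2m}$ holds, or to $m_*$ if there is none. Averaging over the block starts, the replay rounds cost at most a constant times
$$1+w\Delta+\sum_{t\le T}\mathbb E\Big[\varepsilon_{M_t}(m_*)+\sum_{m<m_*}\varepsilon_{M_t}(m)\mathbf 1_{A_{t,2m}}\Big].$$

*Averaging.* We have $w\Delta\le2T\eta^{1/4}$. By (F2), $T\,\mathbb E\varepsilon_M(m_*)\lesssim\lambda CT\eta^{1/4}\le\lambda R$.

By Markov's inequality, $\frac1T\sum_t\mathbb P(A_{t,2m})\le32Lm^2\eta$. Put $h=1+q/4$, so that $h\ge q$. Since $\varepsilon_M\le2$, (F2) gives $\mathbb E\varepsilon_M(m)^h\lesssim(\lambda C/\sqrt m)^q$. Hölder's inequality yields
$$\frac1T\sum_t\mathbb E\big[\varepsilon_{M_t}(m)\mathbf 1_{A_{t,2m}}\big]\lesssim\Big(\frac{\lambda C}{\sqrt m}\Big)^{q/h}(Lm^2\eta)^{1-1/h}=(\lambda^4LC^4\eta)^{\kappa/2}.$$
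This is $\lesssim LR/T$. Summing over $m$ completes the proof. ∎

### B.6 Proof of Theorem 4

*The wrapper.* Run RECORD with a single current tolerance $b(m)$ for each length $m$. Launch the type $(m,b(m))$ with probability $\sqrt{m/T}$, and launch no other type.

Initially $b(m)$ is the smaller of $m$ and the least power of two that is at least $8\lambda\sqrt m$. A probe *complains* if it is aborted, or if it finishes with $Z<S_m/m-\lambda/\sqrt m$. Double $b(m)$ after $8k$ complaints at its current value. Probes with $b=m$ never complain, so each length has at most $8kL$ complaints.

*Probes.* Let $X_m^{\rm tot}$ be the sum of $X$ over the launched inner probes of length $m$. For a fixed partition,
$$\mathbb EX_m^{\rm tot}\le\sum_j\frac{|I_j|}{m}\sqrt{\frac mT}\,\mathbb E\rho_j(m)\le C\sqrt T.$$
The same calculation gives $\mathbb EK_{\rm in}\le LC\sqrt T$.

Work on $\mathcal E$, and suppose a tolerance $b$ is doubled. Then $b\ge8\lambda\sqrt m$. At most $k$ of its $8k$ complaints come from crossing probes.

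Consider a complaining inner probe in $F_j$ with $Y\le b/2$. It has $(S_i+b)/i\ge v_j+4\lambda/\sqrt m$ for all $i$. By (E1), it also has $S_m/m-\lambda/\sqrt m\le v_j$. So its complaint must be an abort, at a time when $V\ge v_j+4\lambda/\sqrt m$. By (E2), $m$ further frames in $F_j$ and in the same epoch would trigger a reset.

The abort therefore lies in the last $m+1$ frames shared by its epoch and $F_j$. These frames meet at most two windows. By Lemma 6, there are at most $4k$ complaints of this kind.

Hence some inner probe has $b/2<Y\le X+\lambda\sqrt m$. It follows that the final tolerance is $\lesssim\lambda\sqrt m+X_m^{\rm tot}$. Each length has at most $k$ crossing probes, so $\mathbb EK_{\rm cr}\lesssim kL\lambda C\sqrt T$.

*The gap.* At each chance, a probe with a good run is launched with probability at least $\frac34\sqrt{m/T}$. Such a probe complains, is cut off by a reset, or by (F3) leaves the record at least $v_j-\varepsilon_j(m)$. So there are at most $8kL+e_j$ such launches, and $\mathbb Ec_{j,m}\lesssim kL\sqrt{T/m}$.

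Lemma 8(a) and (F2) give $\mathbb E\Gamma\lesssim k^2L^2\lambda C\sqrt T$. Lemma 7 now gives the first claim.

*Constant hazard.* Restart this wrapper every $\lceil1/\nu\rceil$ rounds, with $k=L+1$. A block contains $k$ or more changes with probability at most $1/k!\le1/T$, so such blocks cost $O(1)$ in total. There are at most $2\nu T$ blocks, and by the first claim each of the others costs $\lesssim L^7C/\sqrt\nu$. ∎

## C Proofs of the Lower Bounds

Let $\mathbb F$ be a finite field with $100T^2\le|\mathbb F|\le200T^2$. In all the tasks below, the reward is a deterministic function of the action. Regret is therefore non-negative in every round.

### C.1 A Burst of Changes Imitates a Rare Task

Fix an integer $m\ge1$ and $\delta\in(0,1)$. The arms are $0,1,\dots,m$, and arm $0$ pays $1/2$. The distribution $\Pi_{m,\delta}$ has two kinds of task.

- With probability $1-\delta$ the task is *dull*. All other arms pay $0$. The task carries a uniformly random polynomial $P$ of degree less than $m$ over $\mathbb F$. Each state is $(x,P(x))$ with $x$ uniform on $\mathbb F$.
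- With probability $\delta$ the task is *rich*. One uniformly random arm in $\{1,\dots,m\}$, the *needle*, pays $1$, and the rest of these arms pay $0$. Each state is uniform on $\mathbb F^2$.

The model plays arm $0$ as long as its observed states lie on the graph of some polynomial of degree less than $m$. Once they do not, it tries the arms in order and keeps the needle.

Its regret on dull tasks is zero. On a rich task, $n$ states lie on such a graph with probability at most $|\mathbb F|^{m-n}$. The first phase thus lasts at most $m+2$ rounds in expectation, and $\rho_M(n)\le\min\{n,3m\}\le\sqrt{3mn}$. So Assumption 1 holds whenever
$$\delta\le\big(C^2/(3m)\big)^{p/2}.\tag{6}$$

A region of $w\le T$ rounds is *calm* if it consists of one piece. It is *stormy* if it is cut into $\lceil w/m\rceil$ pieces of length at most $m$. Tasks are independent draws from $\Pi_{m,\delta}$.

**Lemma 9.** *Suppose $\delta\lceil w/m\rceil\le1/2$. Every algorithm has expected regret at least $\delta w/8$ on a calm region, or at least $m/32$ on a stormy region.*

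*Proof.* Consider a reference experiment of $w$ rounds with independent uniform states and dull rewards. Let $z$ be the probability that the algorithm pulls nonzero arms at least $m/2$ times in this experiment.

Suppose $z\le1/2$. On a rich task, play agrees with the reference experiment until the needle is pulled. The needle is independent of that experiment, so it is never pulled with probability at least $(1-z)/2\ge1/4$. On that event the regret is at least $w/2$. A calm region is rich with probability $\delta$, which gives the first bound.

Suppose $z>1/2$. With probability at least $1/2$, all tasks in a stormy region are dull. Condition on this. A random polynomial of degree less than $m$ takes independent uniform values at any $m$ distinct points. So the states can be coupled with independent uniform states unless two first coordinates coincide, which has probability at most $w^2/|\mathbb F|\le1/4$. With probability at least $1/4$, the algorithm therefore makes at least $m/2$ nonzero pulls. Each costs $1/2$, which gives the second bound. ∎

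### C.2 Proof of Theorem 1(b)

**Case $p<4/3$.** Take $n=\lfloor J/2\rfloor$ regions of length $w=\lfloor T/n\rfloor$, and attach any remaining rounds to the last piece. Then $T/J\le w\le4T/J$ and $nw\ge T/2$. Set
$$\omega=(C^2/w)^\kappa\le1,\qquad m=\lceil w\sqrt\omega\,\rceil,\qquad\delta=\omega/4,\qquad\sigma=\frac{m}{2w}.$$
We have $m\le w$. Since $w\sqrt\omega\ge1$, we also have $m\le2w\sqrt\omega$.

From $C^2/w=\omega^{2/p+1/2}$ we get $C^2/(3m)\ge\omega^{2/p}/6$. As $6^{p/2}\le4$, condition (6) holds. Also $\delta\lceil w/m\rceil\le(\omega/4)(2/\sqrt\omega)\le1/2$, so Lemma 9 applies.

Make each region stormy with probability $\sigma\le1/2$ and calm otherwise, independently. Then $\mathbb E\hat J\le n(1+\sigma w/m)\le J$.

Each region is independent of the history before it. Applying Lemma 9 conditionally on that history, each region has expected regret at least
$$\min\Big\{\frac{(1-\sigma)\delta w}{8},\ \frac{\sigma m}{32}\Big\}\ge\min\Big\{\frac{\omega w}{64},\ \frac{m^2}{64w}\Big\}=\frac{\omega w}{64}.$$
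The total is at least $\omega T/128\gtrsim T(C^2J/T)^\kappa$.

**Case $p\ge4/3$.** Take $\lfloor J\rfloor$ pieces of length at least $w=\lfloor T/\lfloor J\rfloor\rfloor$, with independent tasks. A task has $2w$ arms. One uniformly random arm pays $\epsilon=C/\sqrt{2w}\le1$, and the others pay $0$.

The model tries the arms in order and keeps the paying one. It has $\rho_M(n)\le\epsilon\min\{n,2w\}\le C\sqrt n$ on every task. In the first $w$ rounds of a piece, any algorithm misses the paying arm with probability at least $1/2$. Its regret is therefore at least $\lfloor J\rfloor\epsilon w/2\gtrsim C\sqrt{JT}$. ∎

*Remark.* For large $J$ the first case also holds with a sure bound on the number of pieces. Stop creating storms once $\lceil2\sigma n\rceil$ have occurred. By Markov's inequality, each region is unaffected with probability at least $1/2$, so the bound loses a factor of two. Now $\hat J\le J+\omega^{-1/2}$ surely, and for $p=1$ this is $O(J)$ when $J\ge T^{1/6}$.

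### C.3 Proof of Theorem 2(b)

A stationary environment is $2$-switching, and its target rate is of order $T^{1-\kappa}$. In each case below, every algorithm exceeds one of two targets by a fixed power of $T$.

**Case $p<4/3$.** Since $(4+p)^2<4(4+3p)$, we can choose $a$ with
$$\frac1{1+\kappa}=\frac{4+p}{4+3p}<a<\frac4{4+p}=\frac{2\kappa}p.$$
Use $\Pi_{m,\delta}$ with $m=\lceil T^a\rceil$ and $\delta=(3m)^{-p/2}$, so that (6) holds with $C=1$.

We have $a>(4+p)/(4+3p)>2/(2+p)$, and so $\delta\lceil T/m\rceil\to0$. Lemma 9 with $w=T$ gives two alternatives.

- The stationary regret is $\gtrsim T^{1-ap/2}$, where $1-ap/2>1-\kappa$.
- The regret with $J=\lceil T/m\rceil$ is $\gtrsim T^a$. The target for this $J$ is of order $T^{1-a\kappa}$, and $a>1-a\kappa$.

**Case $4/3\le p<2$.** We use the exploration trade-off of Garivier and Moulines (2011). Since $p<2$, we can choose $a$ with $\frac1{2(p+1)}<a<\frac1{3p}$. Let $K=\lceil T^a\rceil$ and $\delta=(2K)^{-p}$. Use the dull and rich rewards of Section C.1 with $K$ nonzero arms and a constant state.

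The model tries arm $i\le K$ in round $i^2$, keeps the needle once found, and otherwise plays arm $0$. Its regret is at most $\sqrt n/2$ on the dull task and at most $\min\{n,K^2\}\le K\sqrt n$ on a rich task. Hence $\|\rho_M(n)\|_p\le\sqrt n$.

Fix an algorithm, and let $Q$ be its expected number of nonzero pulls in $T$ rounds of the dull task. Put $J=\lfloor1/\delta\rfloor$, which is of order $T^{ap}$.

If $Q\ge JK/2$, the stationary regret is at least $Q/4\gtrsim T^{a(p+1)}$, and $a(p+1)>1/2$.

Otherwise, take $J$ pieces of length at least $\lfloor T/J\rfloor$ with independent tasks. With probability $J\delta(1-\delta)^{J-1}\ge1/6$, exactly one piece is rich. Given this, the rich piece and its needle are uniform among $JK$ possibilities. Play agrees with play on the dull task until the needle is pulled during its piece, which has probability at most $Q/(JK)\le1/2$. The regret is therefore $\gtrsim T/J$. Its ratio to $\sqrt{JT}$ is of order $T^{(1-3ap)/2}$, and $3ap<1$. ∎

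### C.4 Proof of Theorem 3(b)

The construction refreshes the shares of a fixed secret, as in Herzberg et al. (1995). Put $\eta=\Delta/T$ and $k=L+2$. Set
$$(\delta,\epsilon)=\begin{cases}\big((C^4\eta)^{p/(4+p)},\ 1/(2\sqrt k)\big)&\text{if }p<4/3,\\[2pt]\big(1,\ C\eta^{1/4}/(2\sqrt k)\big)&\text{if }p\ge4/3,\end{cases}\qquad m=\big\lceil\sqrt{\delta/\eta}\,\big\rceil.$$
Then $\epsilon\le1$. Since $\delta\ge\eta$, we also have $m\le2\sqrt{\delta/\eta}$.

*Tasks.* The arms are the elements of $\mathbb F$. With probability $1-\delta$, all rewards are zero and all states are blank. Otherwise the task carries a uniformly random polynomial $P$ of degree less than $k$. The arm $P(0)$ pays $\epsilon$, and the others pay $0$. With probability $1/m$ the state is a *share* $(x,P(x))$, with $x$ uniform on $\mathbb F\setminus\{0\}$. Otherwise it is blank.

*The model.* It waits for $k$ shares at distinct points, which takes at most $2km$ rounds in expectation. It then interpolates $P$ and plays $P(0)$. Hence
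$$\|\rho_M(n)\|_p\le\delta^{1/p}\epsilon\sqrt{2kmn}\le2\sqrt k\,\epsilon\,\delta^{1/p}(\delta/\eta)^{1/4}\sqrt n=C\sqrt n.$$

*The environment.* Draw $M_1\sim\Pi$. If it carries a polynomial, redraw that polynomial every $m$ rounds, uniformly among those with the same value $P(0)$. Otherwise keep the task fixed. Each $M_t$ has law $\Pi$. Each redraw moves the task by at most $1/m$ in the distance $d$. The expected drift is therefore at most $\delta T/m^2\le\Delta$.

*The regret.* Condition on the task carrying a polynomial. A period of $m$ rounds shows $k$ or more shares with probability at most $1/k!\le1/(4T)$. So with probability at least $3/4$, no period does.

Given the times and first coordinates of the shares, on this event the whole state sequence is independent of $P(0)$. Rewards are zero until $P(0)$ is pulled. Hence the algorithm ever pulls it with probability at most $T/|\mathbb F|\le1/4$. It follows that
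$$\mathfrak R(T)\ge\frac{\delta\epsilon T}2=\frac{R}{4\sqrt k}.\qquad∎$$

## D Proof of Corollary 5

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. Let $P_\theta$ and $P_E$ be the joint laws of a task and its trajectory under $\mathsf{alg}_\theta$ and under the expert. Their likelihood ratio involves only the action probabilities.

Apply Markov's inequality to the square root of the likelihood ratio of the sample. A fixed $\theta$ is at least as likely as the expert with probability at most $\exp(-NH^2(P_\theta,P_E)/2)$. By a union bound, with probability at least $1-\zeta$,
$$\mathbb E_{M\sim\Pi}H_M^2=H^2(P_{\hat\theta},P_E)\le\frac{2\log(|\Theta|/\zeta)}N\le2T^{-p/2}.$$
Here $H_M^2$ is the squared distance between the two trajectory laws on $M$. Since $H_M^2\le2$, it follows that $\|H_M^2\|_p\le2/\sqrt T$.

On a task $M$, the sum of the suboptimality gaps of the first $n$ actions, each at its own state, lies in $[0,n]$. Its mean is the stationary regret. For densities $f$ and $g$ we have $f\le2g+2(\sqrt f-\sqrt g)^2$. Therefore
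$$\rho_M^{\hat\theta}(n)\le2\rho_M^E(n)+2nH_M^2.$$
Taking $L^p$ norms gives $\|\rho_M^{\hat\theta}(n)\|_p\le2C\sqrt n+4n/\sqrt T\le(2C+4)\sqrt n$ for all $n\le T$. ∎
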